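\documentclass[11pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cW}{\mathcal W}
\newcommand{\cE}{\mathcal E}
\newcommand{\fe}{\mathfrak e}
\newcommand{\fs}{\mathfrak s}
\newcommand{\ft}{\mathfrak t}
\newcommand{\sa}{\mathsf a}
\newcommand{\sfb}{\mathsf b}
\newcommand{\sm}{\mathsf m}
\newcommand{\lN}{\mathsf L_N}
\newcommand{\dd}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\upl}{{}^\ell\!}
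\newcommand{\vep}{\varepsilon}

\title{Euler and Particle Approximation of Path-Dependent McKean--Vlasov Control in Hilbert Spaces:\\ Worst-Case Error up to a Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the Euler--particle approximation of path-dependent McKean--Vlasov control in a Hilbert space of finite or infinite dimension. The linear part of the dynamics is a diagonal contraction semigroup. Uniformly in the action, the data are $\beta$-H\"older in time, with $\beta\le1/2$, and Lipschitz (locally, for the costs) in an $L^2$-type path norm and its Wasserstein distance. The initial state has a moment of order $q>2$ in a weighted norm. The control may enter the Hilbert--Schmidt noise coefficient, and neither convexity nor ellipticity is needed. With $N$ steps of size $h$ and $M$ particles, the error in the value is at most
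\[
C\big(h^\beta+\fe(N)\big)\log(eN)+C\,\fe(\lceil\log M\rceil).
\]
Here $\fe$ is an explicit function of the spectrum and of the spatial regularity of the coefficients. For every spectrum, the same expression without the factor $\log(eN)$ is a worst-case lower bound. In $\R^d$ one has $\fe(K)^2\asymp\min\{1,d/K\}$, and $C$ does not depend on $d$. If the actions have covering dimension $k$ as seen by the noise coefficient, and the coefficients take values in the form domain of the generator, the time error is also $O(h^{\beta/(1+k\beta)})$. No better dimension-free bound holds. These results contain and strengthen the estimate of Bokanowski, Chassagneux, Li and Reisinger.
\end{abstract}

\tableofcontents

\section{Introduction}
In mean-field control, a planner steers a large population whose members interact through their distribution. A typical member then follows a controlled McKean--Vlasov (MKV) equation \cite{CD}. When the dynamics or the costs involve the past, the relevant distribution is a law on path space. The individual state may itself be a long vector or a spatial profile, which leads to the Hilbert space model of Cosso, Gozzi, Kharroubi, Pham and Rosestolato \cite{CGKPR}.

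To compute the optimal value $V$, one replaces time by a grid of $N$ steps of size $h$, and the law by the empirical measure of $M$ particles. Let $V_0^M$ be the resulting value. Bokanowski, Chassagneux, Li and Reisinger \cite[Theorem 5.2]{BCLR} obtain
\begin{equation}\label{eq:old}
|V_0^M-V|\lesssim h^{1/4}+M^{-\min\{\frac1{(N+1)d},\,\frac{q-2}{2q}\}}
\end{equation}
for states in $\R^d$, an uncontrolled noise coefficient, and a convex set of drift--cost pairs. They leave the Hilbert space case open. The second term in \eqref{eq:old} deteriorates as the grid is refined, so the estimate does not reveal how the error actually depends on $N$, $M$ and $d$.

\paragraph{Our work.}
We work with a diagonal contraction semigroup and with the Lipschitz, growth and moment conditions of Assumptions \ref{as:coef} and \ref{as:cost}. The action space is any Polish space, and the noise may be controlled and degenerate. A single function $\fe$, defined in \eqref{eq:e}, governs both discretisations.
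\begin{itemize}
\item The time error is $O((h^\beta+\fe(N))\log(eN))$, where $\beta\le1/2$ is the H\"older exponent of the data in time. Under the covering and regularity conditions of Assumption \ref{as:ent}, it is also $O(h^{\beta/(1+k\beta)})$ (Theorem \ref{thm:time}). Feedback controls in the Brownian increments attain both rates (Corollary \ref{cor:fb}).
\item The particle error is $O(\fe(\lceil\log M\rceil))$, uniformly in the grid and the feedback (Theorem \ref{thm:part}). The total error is given in Theorem \ref{thm:main}. No constant depends on the dimension of the state or of the noise.
\item Each of $h^\beta$, $\fe(N)$ and $\fe(\lceil\log M\rceil)$ is a worst-case lower bound, whatever the spectrum. The exponent $\beta/(1+k\beta)$ is optimal among dimension-free bounds (Theorem \ref{thm:low}).
\end{itemize}
For example, in $\R^d$ with controlled volatility, $\beta=1/2$ and $d\le\min\{N,\log M\}$, the worst-case error is $\sqrt{d/N}+\sqrt{d/\log M}$, up to a factor $\log(eN)$ in the first term. Under the hypotheses of \cite{BCLR}, where $\beta=1/4$, it is exactly of order $h^{1/4}+\min\{1,\sqrt{d/\log M}\}$, and convexity can be dropped.

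The main tool is an embedding lemma whose constants do not depend on the dimension (Lemma \ref{lem:emb}). Once a Gaussian vector is added to it, the increment of a controlled diffusion over one cell can be reproduced by a random number of Euler steps, up to a very small error in total variation. At the end of the cell the added vector has its original law again. It can therefore be reused, and the perturbation does not grow with the number of cells.

The results have some limits. We do not know whether the factor $\log(eN)$ can be removed. The examples in the lower bounds depend on $N$ and $M$. We do not cover the general semigroups, supremum-norm Lipschitz data, or dependence on the law of the control that are allowed in \cite{CGKPR}.

\paragraph{Related work on time discretisation.}
For Markovian control in $\R^d$ with controlled volatility, Krylov \cite{Kry} proved order $1/6$ for piecewise constant controls. Jakobsen, Picarelli and Reisinger \cite{JPR} improved it to $1/4$. For path-dependent costs and state-independent coefficients, Dolinsky \cite{Dol} and Tan \cite{Tan} obtained order $1/8$ for related schemes. Rates under linear--convex structure or smoothness of the value are given in \cite{RSTZ} for mean-field control, and \cite{PW} treats linear--quadratic control of stochastic PDEs.

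Our constructions use several older ideas. Adding a space--time Gaussian vector is a probabilistic counterpart of the mollification in \cite{Kry}. Building a stopping rule from a balance equation between measures goes back to Rost \cite{Rost}, and our contour integral is of Abel--Plana type. The rearrangement of the noise in Lemma \ref{lem:ent} rests on the idea of Knight's theorem \cite{Kni}.

\paragraph{Related work on particle approximation.}
For It\^o processes in a fixed finite dimension, the quantization rate $(\log M)^{-1/2}$ is due to Luschgy and Pag\`es \cite{LP} in integral norms. He and Yuan \cite{HY} proved it in the supremum norm, together with the sharp rate for empirical path laws and for uncontrolled particle systems. That exponent is therefore not new. What we add is the exact dependence on the dimension and on the spectrum. We follow \cite{BLG,HY} in passing from quantization to empirical measures, and \cite{HY} in localising on dyadic scales. Empirical measures on Hilbert ellipsoids are studied in \cite{Lei}.

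Lauri\`ere and Talbi \cite{LT} obtain the rate $(\log\log M/\log M)^{1/4}$ in $\R^d$, with uncontrolled noise and convexity, for the different problem in which each control observes all particles. Convergence of controlled particle systems in Hilbert spaces is proved in \cite{CR,FGSW}.

\paragraph{Organization.}
Section \ref{sec:setup} states the problem. Sections \ref{sec:euler} and \ref{sec:fb} treat the time discretisation and feedback controls. Section \ref{sec:part} treats the particles and gives the total error, and Section \ref{sec:low} contains the lower bounds. Three auxiliary results are proved in Section \ref{sec:proofs}.

\paragraph{Notation.}
We write $|\cdot|$ for Hilbert and Hilbert--Schmidt norms, and $\cL(\cdot)$ for the law of a random variable. For a Hilbert space $H$ and $x\in\mathscr C:=C([0,T];H)$, set
\[
\|x\|_\infty=\sup_t|x_t|,\qquad \|x\|^2=\frac1T\int_0^T|x_t|^2\,\dd t+|x_T|^2 .
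\]
Let $\mathcal P$ be the set of laws $\mu$ on $\mathscr C$ with $[\mu]^2:=\int\|x\|_\infty^2\,\mu(\dd x)<\infty$. Let $\cW$ be the $2$-Wasserstein distance for $\|\cdot\|$. Unless stated otherwise, $C$ depends only on $T$ and on the constants $L,\beta,q$ in the assumptions.

\section{Path-dependent McKean--Vlasov Control in a Hilbert Space}\label{sec:setup}
\subsection{Problem setup}
Let $H$ be a separable real Hilbert space with orthonormal basis $(e_i)$, and write $v^i=\langle v,e_i\rangle$. Fix sequences $0\le\lambda_1\le\lambda_2\le\cdots$ and $1=\rho_1\le\rho_2\le\cdots$, and define
\[
S_te_i=e^{-\lambda_it}e_i,\qquad |v|_\rho^2=\sum_i\rho_i^2(v^i)^2,\qquad H_\rho=\{v:|v|_\rho<\infty\}.
\]
The weights $\rho_i$ record any spatial regularity of the coefficients, and $\rho_i\equiv1$ is allowed. Let $\Pi_D$ be the projection onto the span of $e_1,\dots,e_D$. For an integer $K\ge1$, put
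\begin{equation}\label{eq:e}
\fe(K)^2=\min_{1\le D\le K\wedge\dim H}\Big(\frac{\fs_D}K+\ft_D\Big),\qquad
\fs_D=\sum_{i\le D}\rho_i^{-2},\qquad \ft_D=\frac1{\rho_{D+1}^2(1+\lambda_{D+1})},
\end{equation}
with $\ft_D=0$ if $D=\dim H$. Then
\begin{equation}\label{eq:doub}
K^{-1}\le\fe(K)^2\le2,\qquad \fe(K)^2\le2(K'/K)\,\fe(K')^2\quad\text{for }K\le K'.
\end{equation}
For the last inequality, use the minimiser for $K'$ if it is at most $K$. Otherwise use $D=K$ and $\ft_K\le\fs_K/K$.

\begin{remark}\label{rem:ex}
(i) If $H=\R^d$, $\lambda_i=0$ and $\rho_i=1$, then $\fe(K)^2\asymp\min\{1,d/K\}$.

(ii) If $\dim H=\infty$, $\lambda_i=0$ and $\rho_i=i^{1/p}$ with $p\ne2$, then $\fe(K)\asymp K^{-1/\max\{2,p\}}$.

(iii) For the heat semigroup on the $p$-dimensional torus and $\rho_i^2=(1+\lambda_i)^s$, one has $\fe(K)\asymp K^{-(1+s)/(p+2)}$ if $0\le2s<p$, and $\fe(K)\asymp K^{-1/2}$ if $2s>p$.
\end{remark}

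Maximising $|e^{-\lambda u}-e^{-\lambda v}|$ over $\lambda\ge0$ gives $\|S_u-S_v\|_{\rm op}\le|u-v|/(u\vee v)$. We use this in the form
\begin{equation}\label{eq:S}
\|S_u-S_v\|_{\rm op}\le1\wedge\frac\delta u\ \text{ if }|u-v|\le\delta,\qquad
h\sum_{j\ge1}\Big(1\wedge\frac\delta{jh}\Big)^2\le\int_0^\infty\Big(1\wedge\frac\delta u\Big)^2\dd u=2\delta .
\end{equation}

The noise $W$ is a sequence of $d^W\in\{1,2,\dots,\infty\}$ independent Brownian motions, viewed as a cylindrical process on $U=\R^{d^W}$ or $\ell^2$. Let $\mathcal G$ be a $\sigma$-field independent of $W$, and let $\mathbb F=(\cF_t)_{t\ge0}$ be the completed filtration generated by $\mathcal G$ and $W$. The initial state $\xi$ is $\mathcal G$-measurable. The action space $A$ is Polish, $a_0\in A$ is fixed, and $\mathcal A$ is the set of progressively measurable $A$-valued processes. For an operator on $U$, $|\cdot|_\rho$ denotes its Hilbert--Schmidt norm into $H_\rho$.

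\subsection{Continuous-time control problem}
For $\alpha\in\mathcal A$, the state solves
\begin{equation}\label{eq:X}
X_t=S_t\xi+\int_0^tS_{t-s}\,b(s,X,\mu_s,\alpha_s)\,\dd s+\int_0^tS_{t-s}\,\sigma(s,X,\mu_s,\alpha_s)\,\dd W_s,\qquad\mu_s=\cL(X_{\cdot\wedge s}).
\end{equation}
The cost and the value are
\[
J(\alpha)=\E\Big[\int_0^Tf(t,X,\mu_t,\alpha_t)\,\dd t+g(X,\mu_T)\Big],\qquad V=\inf_{\alpha\in\mathcal A}J(\alpha).
\]
The maps $b,\sigma,f$ are Borel on $[0,T]\times\mathscr C\times\mathcal P\times A$. Fix $L\ge1$, $\beta\in(0,1/2]$ and $q>2$. For $z=(t,x,\mu)$ and $z'=(t',x',\mu')$, write
\[
\mathbf d(z,z')=|t-t'|^\beta+\|x_{\cdot\wedge t}-x'_{\cdot\wedge t'}\|+\cW(\mu,\mu').
\]

\begin{assumption}[Dynamics]\label{as:coef}
For all $z,z'$, all $a\in A$ and $\varphi\in\{b,\sigma\}$,
\[
|\varphi(z,a)-\varphi(z',a)|\le L\,\mathbf d(z,z'),\qquad|\varphi(z,a)|_\rho\le L\big(1+\sup_{s\le t}|x_s|_\rho+[\mu]\big).
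\]
In addition, $\E\big(\sum_i\rho_i^2(1+\lambda_i)(\xi^i)^2\big)^{q/2}\le L$.
\end{assumption}

\begin{assumption}[Costs]\label{as:cost}
For all $z,z'$ and $a\in A$,
\[
|f(z,a)-f(z',a)|\le L\big(1+\|x\|_\infty+\|x'\|_\infty+[\mu]+[\mu']\big)\,\mathbf d(z,z').
\]
The function $g$ satisfies the same inequality with $t=t'=T$. Moreover $|f(0,0,\delta_0,a)|+|g(0,\delta_0)|\le L$.
\end{assumption}

The regularity hypotheses of \cite{BCLR} imply these assumptions, with $\beta=1/4$ and the data of Remark \ref{rem:ex}(i). Note that $L$ is measured in Euclidean and Hilbert--Schmidt norms. Independence of the dimension always means independence for a given $L$.

Once $\alpha$ is fixed, we abbreviate $\varphi_t(a)=\varphi(t,X,\mu_t,a)$ for $\varphi\in\{b,\sigma,f\}$. This is a function of $X_{\cdot\wedge t}$ and $a$. We also set
\[
\omega(s,t)=(t-s)^\beta+\sup_{s\le u\le t}|X_u-X_s|,
\]
where endpoints are first truncated to $[0,T]$. The function $\omega$ is subadditive over adjacent intervals, and $\omega(s',t')\le2\omega(s,t)$ when $[s',t']\subset[s,t]$.

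\begin{prop}\label{prop:X}
Under Assumptions \ref{as:coef} and \ref{as:cost}, equation \eqref{eq:X} has a unique solution with $\E\|X\|_\infty^2<\infty$, and the following hold.
\begin{enumerate}
\item[(i)] For a constant $1\le C_0\le C$, the nondecreasing process $R_t=C_0(1+\sup_{s\le t}|X_s|_\rho)$ satisfies $\E R_T^q\le C$, $|b_t(a)|_\rho+|\sigma_t(a)|_\rho\le R_t$ and $|f_t(a)|\le R_t^2$.
\item[(ii)] For $s\le t$ we have $\E\,\omega(s,t)^2\le C(t-s)^{2\beta}$ and, pathwise,
\[
|b_t(a)-b_s(a)|+|\sigma_t(a)-\sigma_s(a)|+R_T^{-1}|f_t(a)-f_s(a)|\le C\omega(s,t).
\]
\item[(iii)] If $\lambda_i\le L\rho_i^2$ for all $i$, then $\E\sup_{\tau\le u\le\tau'}|X_u-X_\tau|^2\le C\,\E[R_T^2(\tau'-\tau)]$ for all stopping times $\tau\le\tau'\le T$.
\end{enumerate}
\end{prop}

The proof is in Section \ref{ss:X}. Assumptions \ref{as:coef} and \ref{as:cost} are in force from now on.

\section{Discrete-time control problem}\label{sec:euler}
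Let $h=T/N$, $t_n=nh$ and $\pi=\{t_0,\dots,t_N\}$. We write $\upl y$ for the linear interpolation on $\pi$ of a sequence or a path $y$.

\subsection{Euler scheme}
A \emph{discrete system} is a probability space with a filtration $(\bar\cF_n)_{n\ge0}$ that carries:
\begin{itemize}
\item an $\bar\cF_0$-measurable copy of $\xi$;
\item adapted $A$-valued actions $\bar\alpha_n$;
\item noises $\Delta_n$ with the law of $W_h$, where $\Delta_n$ is $\bar\cF_{n+1}$-measurable and independent of $\bar\cF_n$.
\end{itemize}
Only the actions with $n<N$ matter. The Euler scheme is $\bar X_0=\xi$ and
\begin{equation}\label{eq:euler}
\bar X_{n+1}=S_h\big(\bar X_n+h\,b(\bar z_n,\bar\alpha_n)+\sigma(\bar z_n,\bar\alpha_n)\Delta_n\big),\qquad
\bar z_n=(t_n,\upl\bar X_{\cdot\wedge t_n},\bar\mu_n),
\end{equation}
where $\bar\mu_n=\cL(\upl\bar X_{\cdot\wedge t_n})$. Its cost is
\[
\bar J=\E\Big[h\sum_{n<N}f(\bar z_n,\bar\alpha_n)+g(\upl\bar X,\bar\mu_N)\Big].
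\]
For $S=I$ this is the scheme of \cite{BCLR}. We have $\E\max_n|\bar X_n|_\rho^q\le C$; see Section \ref{ss:X}.

For adapted $B_l$ and $\Sigma_l$, orthogonality and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:iso}
\E\Big|\sum_{l<2N}(hB_l+\Sigma_l\Delta_l)\Big|^2\le Ch\sum_{l<2N}\E\big[|B_l|^2+|\Sigma_l|^2\big].
\end{equation}
Moreover $|(I-\Pi_D)S_uv|\le e^{-\lambda_{D+1}u}\rho_{D+1}^{-1}|v|_\rho$. Hence, if $\E[|B_l|_\rho^2+|\Sigma_l|_\rho^2]\le C$, then
\begin{equation}\label{eq:tail}
\E\Big|(I-\Pi_D)\sum_{l<n}S_{t_n-t_l}(hB_l+\Sigma_l\Delta_l)\Big|^2\le C\ft_D,\qquad n\le N.
\end{equation}
In the same way, $\E|(I-\Pi_D)(X_t-S_t\xi)|^2\le C\ft_D$.

\subsection{Approximation error}
The next assumption is optional. It gives a second bound, which needs no growth of $(\lambda_i)$ or $(\rho_i)$.

\begin{assumption}[Covering dimension of the noise control]\label{as:ent}
We have $\lambda_i\le L\rho_i^2$ for all $i$. There is $k\ge0$ such that, for every $\eta\in(0,1]$, the set $A$ has a Borel partition into at most $L\eta^{-k}$ classes with
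\[
|\sigma(z,a)-\sigma(z,a')|\le\eta\big(1+\sup_{s\le t}|x_s|_\rho+[\mu]\big)
\]
for all $z$, whenever $a$ and $a'$ lie in the same class.
\end{assumption}

The partition exists with $k=0$ if $\sigma$ is uncontrolled. It also exists, for a suitable $L$, if $A$ is a bounded subset of $\R^k$ and $\sigma$ is Lipschitz in $a$. Nothing is asked of the dependence of $b$ and $f$ on $a$. We define
\begin{equation}\label{eq:EN}
\cE_N=\begin{cases}(h^\beta+\fe(N))\log(eN)&\text{in general},\\[2pt]
\min\big\{(h^\beta+\fe(N))\log(eN),\ h^{\beta/(1+k\beta)}\big\}&\text{under Assumption \ref{as:ent}}.\end{cases}
\end{equation}

\begin{theorem}\label{thm:time}
Suppose that Assumptions \ref{as:coef} and \ref{as:cost} hold.
\begin{enumerate}
\item[(i)] For every $\alpha\in\mathcal A$ there is a discrete system with $|\bar J-J(\alpha)|\le C\cE_N$.
\item[(ii)] If $\alpha\in\mathcal A$ is constant on each $[t_n,t_{n+1})$, then the system with $\bar\alpha_n=\alpha_{t_n}$ and $\Delta_n=\Delta W_n:=W_{t_{n+1}}-W_{t_n}$ satisfies $|\bar J-J(\alpha)|\le Ch^\beta$.
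\end{enumerate}
\end{theorem}

The proof uses four lemmas. Fix $\alpha\in\mathcal A$. We say that a discrete system \emph{tracks $\alpha$ with accuracy $\vep$} if its probability space carries a copy of $X$ with $X_0=\xi$, and adapted processes $\hat b_n,\hat\sigma_n$, such that
\[
Y_n=S_{t_n}\xi+\sum_{l<n}S_{t_n-t_l}(h\hat b_l+\hat\sigma_l\Delta_l)
\]
and the actions satisfy
\begin{enumerate}
\item[(a)] $\max_{n\le N}\E|Y_n-X_{t_n}|^2\le\vep^2$;
\item[(b)] $h\sum_{n<N}\E\big[|\hat b_n-b_{t_n}(\bar\alpha_n)|^2+|\hat\sigma_n-\sigma_{t_n}(\bar\alpha_n)|^2\big]\le\vep^2$;
\item[(c)] $\big|\E\,h\sum_{n<N}f_{t_n}(\bar\alpha_n)-\E\int_0^Tf_t(\alpha_t)\,\dd t\big|\le\vep$.
\end{enumerate}
The last expectation is taken on the original space. The variable $X_{t_n}$ need not be $\bar\cF_n$-measurable.

\begin{lemma}[Stability]\label{lem:stab}
A discrete system that tracks $\alpha$ with accuracy $\vep$ satisfies $|\bar J-J(\alpha)|\le C(\vep+h^\beta)$.
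\end{lemma}

\begin{proof}
Let $y_n=\max_{l\le n}\E|\bar X_l-X_{t_l}|^2$. By Proposition \ref{prop:X}(ii),
\[
\cW(\bar\mu_n,\mu_{t_n})^2\le\E\|\upl\bar X_{\cdot\wedge t_n}-X_{\cdot\wedge t_n}\|^2\le C(y_n+h^{2\beta}).
\]
The coefficients of $\bar X$ and $Y$ are adapted, so \eqref{eq:iso} applies to $\bar X_n-Y_n$. Together with (a), (b) and Assumption \ref{as:coef}, it gives $y_n\le C(\vep^2+h^{2\beta})+Ch\sum_{l<n}y_l$. Gronwall's lemma yields $y_N\le C(\vep^2+h^{2\beta})$. The claim follows from (c), Assumption \ref{as:cost}, the moment bounds and the Cauchy--Schwarz inequality.
\end{proof}

We shall also use the process and the running cost in which the state, but not the control, is frozen on each cell:
\[
\tilde X_n=S_{t_n}\xi+\sum_{j<n}S_{t_n-t_j}\int_{t_j}^{t_{j+1}}\!\big(b_{t_j}(\alpha_s)\,\dd s+\sigma_{t_j}(\alpha_s)\,\dd W_s\big),\qquad
\tilde F=\sum_{j<N}\int_{t_j}^{t_{j+1}}\!f_{t_j}(\alpha_s)\,\dd s.
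\]
It\^o's isometry, \eqref{eq:S} with $\delta=h$, and Proposition \ref{prop:X} give
\begin{equation}\label{eq:frozen}
\max_n\E|\tilde X_n-X_{t_n}|^2\le Ch^{2\beta},\qquad\E\Big|\tilde F-\int_0^Tf_t(\alpha_t)\,\dd t\Big|\le Ch^\beta.
\end{equation}
The key lemma deals with one cell. It is proved in Section \ref{ss:emb}.

\begin{lemma}[Embedding]\label{lem:emb}
There are universal constants $\kappa_0,c_1,C_1>0$ with the following property. Let $0<\kappa\le\kappa_0$, let $\Lambda$ be an $\cF_s$-measurable variable in a Polish space, and let
\[
\Delta Z=\int_s^{s+h}\big(B(\Lambda,\alpha_t)\,\dd t+\Sigma(\Lambda,\alpha_t)\,\dd W_t\big)\in\R^r,
\]
where $B,\Sigma$ are Borel, $h|B|\le2\kappa$ and $h|\Sigma|^2\le\kappa$. Let $G\sim\mathcal N(0,I_r)$ be independent of $(\Lambda,\Delta Z)$. Consider the controlled chain that moves from $(x,y)$ under the action $a$ to $(x,\,y+hB(x,a)+\Sigma(x,a)\Delta)$, with a fresh copy $\Delta$ of $W_h$ at each step.

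Then there is a randomised Markov rule for acting and stopping under which the chain, started from $\cL(\Lambda,G)$, stops almost surely, possibly at time $0$. The law of its final state is within $C_1e^{-c_1/\kappa}$ of $\cL(\Lambda,G+\Delta Z)$ in total variation.
\end{lemma}

\begin{lemma}\label{lem:spec}
Every $\alpha\in\mathcal A$ is tracked by some discrete system with accuracy $C(h^\beta+\fe(N))\log(eN)$.
\end{lemma}

\begin{proof}
Put $\lN=\log(eN)$ and $\kappa=c_0/\lN$, where $c_0\le\kappa_0$ will depend only on $q$. Let $D\le N$ attain the minimum in $\fe(N)$, and write $\Pi=\Pi_D$. A constant action with $\hat b=\hat\sigma=0$ tracks $\alpha$ with accuracy $C$. We may therefore assume that $N$ exceeds a threshold depending on $T$ and $q$, and in particular that $h\le\kappa$.

\paragraph{Step 1. A normalised driver.}
Define $Z$ in $\R^{D+2}$ by $Z_0=0$ and, for $t\in[t_j,t_{j+1})$,
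\begin{gather*}
\dd Z^i_t=\sqrt{\frac\kappa h}\,\frac{\rho_i}{R_{t_j}}\,\big\langle e_i,\,b_{t_j}(\alpha_t)\,\dd t+\sigma_{t_j}(\alpha_t)\,\dd W_t\big\rangle\quad(i\le D),\\
\dd Z_t^{D+1}=\frac\kappa h\,\dd t,\qquad \dd Z_t^{D+2}=\frac\kappa h\,\frac{f_{t_j}(\alpha_t)}{R_{t_j}^2}\,\dd t.
\end{gather*}
The last two coordinates record the time and the running cost. Let $\Lambda_j=(X_{\cdot\wedge t_j},Z_{\cdot\wedge t_j})$. On the $j$th cell we have $\dd Z=B_j(\Lambda_j,\alpha_t)\,\dd t+\Sigma_j(\Lambda_j,\alpha_t)\,\dd W_t$ with Borel $B_j,\Sigma_j$. By Proposition \ref{prop:X}(i), $h^2|B_j|^2\le\kappa h+2\kappa^2\le4\kappa^2$ and $h|\Sigma_j|^2\le\kappa$. Thus Lemma \ref{lem:emb} applies to each $\Delta Z_j=Z_{t_{j+1}}-Z_{t_j}$.

\paragraph{Step 2. Joining the cells.}
Take a new space with i.i.d.\ noises $(\Delta_n)_{n\ge0}$ and independent uniform variables for all randomisations. We construct times $0=\tau_0\le\dots\le\tau_N$ and pairs $(\Lambda_j,\zeta_j)$ with law $\cL(\Lambda_j)\otimes\mathcal N(0,I_{D+2})$, keeping the same symbols for copies. Draw $(\Lambda_0,\zeta_0)$ from this law. Given $(\Lambda_j,\zeta_j)$ and $\tau_j$, proceed as follows.
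\begin{enumerate}
\item Run the rule of Lemma \ref{lem:emb} from $(\Lambda_j,\zeta_j)$ with the noises $\Delta_{\tau_j},\Delta_{\tau_j+1},\dots$. Call its actions $\bar\alpha_{\tau_j},\bar\alpha_{\tau_j+1},\dots$. Let $\tau_{j+1}$ be the index of the first unused noise, and let $(\Lambda_j,\Upsilon_j)$ be the final state.
\item By a maximal coupling given $\Lambda_j$, draw $\Upsilon_j'$ such that $(\Lambda_j,\Upsilon_j')$ has the law of $(\Lambda_j,G+\Delta Z_j)$ and $\mathbb P(\Upsilon_j\ne\Upsilon_j')\le C_1e^{-c_1/\kappa}$.
\item Draw $(\Lambda_{j+1},\zeta_{j+1})$ from the conditional law of $(\Lambda_{j+1},G)$ given $(\Lambda_j,G+\Delta Z_j)$ on the original space, evaluated at $(\Lambda_j,\Upsilon_j')$.
\end{enumerate}
The new pair has the required law. Almost surely $\Lambda_{j+1}$ extends $\Lambda_j$, and $\Upsilon_j'=\Delta Z_j+\zeta_{j+1}$. In particular $\Lambda_N$ is a copy of $(X,Z)$. Since $\Pi\tilde X_n$ and $\tilde F$ are functions of $(X,Z)$, they are also defined on the new space. On $\{\Upsilon_j=\Upsilon_j'\}$,
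\begin{equation}\label{eq:cell}
\sum_{\tau_j\le n<\tau_{j+1}}\big(hB_j(\Lambda_j,\bar\alpha_n)+\Sigma_j(\Lambda_j,\bar\alpha_n)\Delta_n\big)=\Delta Z_j+\zeta_{j+1}-\zeta_j.
\end{equation}

Set $\bar\alpha_n=a_0$ for $n\ge\tau_N$. Let $\bar\cF_n$ be generated by everything drawn before $\Delta_n$ is used. This defines a discrete system. The index $j(n)=\max\{j\le N:\tau_j\le n\}$ and the path $\Lambda_{j(n)}$ are $\bar\cF_n$-measurable. Hence
\[
\hat b_n=b_{t_{j(n)}}(\bar\alpha_n),\qquad\hat\sigma_n=\sigma_{t_{j(n)}}(\bar\alpha_n)
\]
are adapted. Both are bounded by $R_T$ in the norm $|\cdot|_\rho$.

\paragraph{Step 3. The good event and condition (b).}
Let $\Omega_0$ be the event that $\Upsilon_j=\Upsilon_j'$ for all $j$ and $|\zeta_j^i|\le C_2\lN^{1/2}$ for all $i,j$. Choose $c_0$ small and $C_2$ large, depending only on $q$. A union bound gives $\mathbb P(\Omega_0^c)\le CN^{-q/(q-2)}$. By H\"older's inequality,
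\begin{equation}\label{eq:bad}
\E[Q^2\one_{\Omega_0^c}]\le Ch\quad\text{whenever }\E|Q|^q\le C.
\end{equation}
On $\Omega_0$, summing coordinate $D+1$ of \eqref{eq:cell} gives $\kappa(\tau_j-j)=\zeta_j^{D+1}-\zeta_0^{D+1}$. Therefore, for some integer $w\le C\lN^{3/2}$,
\begin{equation}\label{eq:lag}
|\tau_j-j|\le w\quad(j\le N),\qquad|j(n)-n|\le w\quad(n<N)\qquad\text{on }\Omega_0.
\end{equation}
We may assume that $w\le N$. On $\Omega_0$, the differences in (b) are at most $C\omega(t_n-wh,t_n+wh)$. Elsewhere they are at most $2R_T$. By Proposition \ref{prop:X}(ii) and \eqref{eq:bad}, the left side of (b) is at most $C(wh)^{2\beta}$.

\paragraph{Step 4. Condition (a).}
By \eqref{eq:tail} and its continuous version, $\E|(I-\Pi)(Y_n-X_{t_n})|^2\le C\ft_D$. For the first $D$ coordinates, introduce
\[
Y_n'=S_{t_n}\xi+\sum_{l<2N}\one_{\{l<\tau_n\}}S_{t_n-t_{j(l)}}(h\hat b_l+\hat\sigma_l\Delta_l).
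\]
Then $Y_n-Y_n'=\sum_{l<2N}K_l(h\hat b_l+\hat\sigma_l\Delta_l)$, with the adapted operators
\[
K_l=\one_{\{l<n\}}S_{t_n-t_l}-\one_{\{l<\tau_n\}}S_{t_n-t_{j(l)}},\qquad\|K_l\|_{\rm op}\le1.
\]
On $\Omega_0$ we have $\|K_l\|_{\rm op}\le1\wedge\frac{wh}{t_n-t_l}$ for $l<n\wedge\tau_n$, and at most $w$ other operators $K_l$ are nonzero. Thus \eqref{eq:S}, \eqref{eq:iso} and \eqref{eq:bad} give $\E|Y_n-Y_n'|^2\le Cwh$.

On $\Omega_0$ we also have $\tau_n\le2N$, and for $i\le D$ the identity \eqref{eq:cell} gives
\[
\langle e_i,Y_n'-\tilde X_n\rangle=\sqrt{\frac h\kappa}\,\frac1{\rho_i}\sum_{j<n}e^{-\lambda_i(t_n-t_j)}R_{t_j}\,(\zeta^i_{j+1}-\zeta^i_j).
\]
The weights $e^{-\lambda_i(t_n-t_j)}R_{t_j}$ are positive, nondecreasing in $j$ and at most $R_T$. Summation by parts bounds the sum by $2R_T\max_j|\zeta_j^i|$. Hence $|\Pi(Y_n'-\tilde X_n)|^2\le CR_T^2\lN^2h\,\fs_D$ on $\Omega_0$. Both $Y_n'$ and $\Pi\tilde X_n$ are bounded in $L^q$ by Burkholder's inequality, so \eqref{eq:bad} covers $\Omega_0^c$. With \eqref{eq:frozen} we obtain
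\[
\E|Y_n-X_{t_n}|^2\le C\big(\ft_D+\lN^2h\,\fs_D+wh+h^{2\beta}\big)\le C\lN^2\big(\fe(N)^2+h^{2\beta}\big).
\]

\paragraph{Step 5. Condition (c).}
On $\Omega_0$, coordinate $D+2$ of \eqref{eq:cell} and summation by parts give
\[
\Big|h\sum_{n<\tau_N}f_{t_{j(n)}}(\bar\alpha_n)-\tilde F\Big|=\frac h\kappa\Big|\sum_{j<N}R_{t_j}^2(\zeta_{j+1}^{D+2}-\zeta_j^{D+2})\Big|\le CR_T^2\lN^{3/2}h.
\]
By \eqref{eq:lag}, replacing $\tau_N$ by $N$ costs at most $whR_T^2$. Replacing $t_{j(n)}$ by $t_n$ then costs at most $CR_Th\sum_{n<N}\omega(t_n-wh,t_n+wh)$. On $\Omega_0^c$, both $h\sum_{n<N}f_{t_n}(\bar\alpha_n)$ and $\tilde F$ are bounded by $TR_T^2$. By \eqref{eq:frozen} and \eqref{eq:bad}, the left side of (c) is at most $C(\lN^{3/2}h)^\beta$. Since $3\beta/2\le1$, all three conditions hold with the stated accuracy.
\end{proof}

\begin{lemma}\label{lem:ent}
Under Assumption \ref{as:ent}, every $\alpha\in\mathcal A$ is tracked by some discrete system with accuracy $Ch^{\beta/(1+k\beta)}$.
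\end{lemma}

\begin{proof}
Let $\eta=N^{-\beta/(1+k\beta)}$. Take the corresponding nonempty classes $A_1,\dots,A_m$ and points $a_c\in A_c$. Then $\delta:=mh\le LT\eta^{1/\beta}$, so it suffices to reach the accuracy $C(\eta+\delta^\beta)$. Each discrete step will use the noise that $X$ receives during the next $h$ units of time spent in one class.

\paragraph{Step 1. Blocks.}
Extend $\alpha$ beyond $T$ by cycling through $a_1,\dots,a_m$. Let $O^c_t=\int_0^t\one_{\{\alpha_s\in A_c\}}\,\dd s$, and let $r_{c,l}=\inf\{t:O_t^c\ge lh\}$ for $l\ge0$. The \emph{blocks}
\[
[r_{c,l},r_{c,l+1})\cap\{s:\alpha_s\in A_c\}
\]
partition $[0,\infty)$, and each has Lebesgue measure $h$. List them as $I_0,I_1,\dots$ in increasing order of $r_{c,l}$, breaking ties by $c$. For $I_j$, write $c_j$ for its class and $r_j,r_j^+$ for $r_{c,l},r_{c,l+1}$. The rank of $(c,l)$ is known at time $r_{c,l}$. Hence $r_j$ and $r_j^+$ are stopping times, $c_j$ is $\cF_{r_j}$-measurable, and $\one_{I_j}$ is progressively measurable.

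The number of indices with $r_j\le t$ is $\sum_c(\lfloor O_t^c/h\rfloor+1)\in(t/h,\,t/h+m]$. It follows that
\begin{equation}\label{eq:rj}
t_j-\delta\le r_j\le t_j.
\end{equation}
For $j<N$, put $d_j=r_j^+\wedge T-r_j$ and $\omega_j=\omega(r_j,r_j^+)$. The intervals $[r_j,r_j^+)$ of one class are disjoint, so $h\sum_{j<N}d_j\le T\delta$. Jensen's inequality and Proposition \ref{prop:X}(iii) then give
\begin{equation}\label{eq:om}
h\sum_{j<N}\E\,\omega_j^2\le C\delta^{2\beta}.
\end{equation}

\paragraph{Step 2. The discrete system.}
Enlarge $\cF_0$ by i.i.d.\ uniform variables $\theta_j$, independent of everything else. Define
\[
\Delta_j=\int_0^\infty\one_{I_j}\,\dd W,\qquad\bar\cF_j=\cF_{r_j}\vee\sigma(\Delta_0,\dots,\Delta_{j-1}).
\]
For $v_0,\dots,v_j\in U$, the martingale $\sum_{l\le j}\int_{r_j}^\cdot\one_{I_l}\langle v_l,\dd W\rangle$ has total bracket $\sum_{l\le j}|v_l|^2(h-|I_l\cap[0,r_j]|)$, which is $\cF_{r_j}$-measurable. Its complex exponential martingale shows that, given $\cF_{r_j}$, the variables $\int_{r_j}^\infty\one_{I_l}\,\dd W$, $l\le j$, are independent centred Gaussians. The one with $l=j$ is $\Delta_j$ and has the law of $W_h$. So $\Delta_j$ is independent of $\bar\cF_j$.

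The blocks with $j<m$ have $r_j=0$. For them, set $u_j=0$ and $\bar\alpha_j=a_{c_j}$. For $m\le j<N$, let $j^-$ be the index of the previous block of the same class, so that $r_{j^-}^+=r_j$. Use $\theta_j$ to draw $u_j$ uniformly from $I_{j^-}$, and set $\bar\alpha_j=\alpha_{u_j}$. In both cases $\bar\alpha_j\in A_{c_j}$. The variables $\bar\alpha_j$ and
\[
\hat b_j=b_{u_j}(\bar\alpha_j),\qquad\hat\sigma_j=\sigma_{r_j}(\bar\alpha_j)
\]
are $\cF_{r_j}$-measurable. By \eqref{eq:rj}, $\omega(u_j,t_j)\le2\omega_{j^-}+2\omega(t_j-\delta,t_j)$, where the first term is absent for $j<m$. Thus
\begin{equation}\label{eq:om2}
h\sum_{j<N}\E\,\omega(u_j,t_j)^2\le C\delta^{2\beta}.
\end{equation}
Since $u_j\le r_j\le t_j$, this proves (b).

\paragraph{Step 3. The noise term in (a).}
The condition $\lambda_i\le L\rho_i^2$ gives $|S_uv-S_{u'}v|^2\le L|u-u'|\,|v|_\rho^2$. Fix $n\le N$. The noise term of $Y_n$ equals
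\[
\int_0^\infty\sum_{j<n}\one_{I_j}(s)S_{t_n-t_j}\hat\sigma_j\,\dd W_s,
\]
and its integrand is $\mathbb F$-progressively measurable. We compare it with the noise term of $X_{t_n}$ by It\^o's isometry.

The sets $\bigcup_{j<n}I_j$ and $[0,t_n]$ have the same measure. In each class, at most one block with $j<n$ is unfinished at time $t_n$. The symmetric difference of the two sets therefore has measure at most $2\delta$, and it contributes at most $C\delta$.

For $s\in I_j\cap[0,t_n]$ with $j<n$, we have $|s-t_j|\le\delta+d_j$, and $\alpha_s$ and $\bar\alpha_j$ lie in the same class. Hence
\[
|S_{t_n-t_j}\hat\sigma_j-S_{t_n-s}\sigma_s(\alpha_s)|^2\le C\big(\omega_j^2+R_T^2(\eta^2+\delta+d_j)\big).
\]
Summing over $j$ and using \eqref{eq:om}, the two noise terms differ by at most $C(\eta+\delta^\beta)$ in $L^2$.

\paragraph{Step 4. The drift and the running cost.}
Given $(\xi,W,\alpha)$, the times $u_j$ are independent. The drift term $h\sum_{j<n}S_{t_n-t_j}\hat b_j$ is therefore within $C\sqrt h$ of its conditional mean in $L^2$. Up to an error $\delta R_T$, that mean is
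\[
\sum_{m\le j<n}\int_{I_{j^-}}S_{t_n-t_j}b_s(\alpha_s)\,\dd s .
\]
The sets $I_{j^-}$ in this sum are disjoint subsets of $[0,t_n]$ with total measure at least $t_n-\delta$. On $I_{j^-}$ we have $|t_j-s|\le\delta+d_{j^-}$. So the mean differs from $\int_0^{t_n}S_{t_n-s}b_s(\alpha_s)\,\dd s$ by at most $CR_T\sqrt\delta$. This completes (a).

The same conditional mean, computed for $f$, gives $|\E\,h\sum_{j<N}f_{u_j}(\bar\alpha_j)-\E\int_0^Tf_s(\alpha_s)\,\dd s|\le C\delta$. Condition (c) now follows from \eqref{eq:om2}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:time}]
Part (i) follows from Lemmas \ref{lem:stab}, \ref{lem:spec} and \ref{lem:ent}. For part (ii), take $\hat b_n=b_{t_n}(\bar\alpha_n)$ and $\hat\sigma_n=\sigma_{t_n}(\bar\alpha_n)$. Then $Y=\tilde X$, and by \eqref{eq:frozen} Lemma \ref{lem:stab} applies with $\vep=Ch^\beta$.
\end{proof}

\section{Feedback Controls in the Brownian Increments}\label{sec:fb}
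The systems built above use extra randomness, whereas the scheme of \cite{BCLR} uses functions of the initial state and the past increments. Let $\mathcal M^W$ be the set of sequences $\psi=(\psi_n)_{n<N}$ of Borel maps with values in $A$, acting by
\[
\bar\alpha_n=\psi_n(\xi,\Delta W_0,\dots,\Delta W_{n-1}).
\]
Write $\bar J(\psi)$ for the Euler cost, $\alpha^\psi\in\mathcal A$ for the piecewise constant extension, and $\widehat V_0=\inf_\psi\bar J(\psi)$. The first increment can supply all the extra randomness, at the price of one step.

\begin{theorem}\label{thm:fb}
Under Assumptions \ref{as:coef} and \ref{as:cost}, for every discrete system with cost $\bar J$ there is $\psi\in\mathcal M^W$ with $|\bar J(\psi)-\bar J|\le C\sqrt h$.
\end{theorem}

\begin{proof}
The cost depends only on the joint law of $\xi$, the actions and the noises. Any probability kernel into a Polish space can be represented as a Borel function of its argument and an independent uniform variable \cite[Lemma 3.22]{Kal}. Apply this successively to the law of $\bar\alpha_n$ given $\xi$ and the earlier actions and noises. We may then assume that $\bar\alpha_n=\Psi_n(\xi,\theta,\Delta_0,\dots,\Delta_{n-1})$, where $\theta$ is uniform on $[0,1]^N$ and independent of $\xi$ and the noises.

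The law of $\Delta W_0$ has no atoms, so some Borel function $(\theta',\Delta_0')$ of $\Delta W_0$ has the law of $(\theta,\Delta_0)$. Let $X'$ be the scheme with noises $\Delta_0',\Delta W_1,\Delta W_2,\dots$ and actions $\Psi_n(\xi,\theta',\Delta_0',\Delta W_1,\dots,\Delta W_{n-1})$. Its cost is $\bar J$.

Let $\psi$ use the action $a_0$ at step $0$ and these same actions for $n\ge1$, and let $X''$ be its scheme. Then $X_0'=X_0''$ and $\E|X_1'-X_1''|^2\le Ch$. From step $1$ on, both schemes are $(\cF_{t_n})$-adapted and share their actions and noises. By \eqref{eq:iso} and Gronwall's lemma, $\max_n\E|X_n'-X_n''|^2\le Ch$. The running costs at step $0$ differ by at most $Ch$, and Assumption \ref{as:cost} bounds the remaining difference by $C\sqrt h$.
\end{proof}

\begin{corollary}\label{cor:fb}
Under Assumptions \ref{as:coef} and \ref{as:cost}, $-Ch^\beta\le\widehat V_0-V\le C\cE_N$.
\end{corollary}

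\begin{proof}
The left inequality follows from Theorem \ref{thm:time}(ii). The right one follows from Theorems \ref{thm:time}(i) and \ref{thm:fb}.
\end{proof}

\section{Particle Approximation and the Total Error}\label{sec:part}
Let $M\ge2$, and let $(\xi^{(m)},W^{(m)})_{m\le M}$ be independent copies of $(\xi,W)$. Given $\psi\in\mathcal M^W$, particle $m$ uses the actions $\bar\alpha_n^{(m)}=\psi_n(\xi^{(m)},\Delta W_0^{(m)},\dots,\Delta W^{(m)}_{n-1})$. Its state $X^{(m)}$ follows \eqref{eq:euler} with its own initial state, actions and noises, and with $\bar\mu_n$ replaced by
\[
\mu_n^M=\frac1M\sum_{m\le M}\delta_{\upl X^{(m)}_{\cdot\wedge t_n}}.
\]
The particle cost and value are
\[
J^M(\psi)=\frac1M\sum_{m\le M}\E\Big[h\sum_{n<N}f\big(t_n,\upl X^{(m)}_{\cdot\wedge t_n},\mu_n^M,\bar\alpha_n^{(m)}\big)+g\big(\upl X^{(m)},\mu_N^M\big)\Big],\qquad V_0^M=\inf_{\psi\in\mathcal M^W}J^M(\psi).
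\]

\begin{theorem}\label{thm:part}
Under Assumptions \ref{as:coef} and \ref{as:cost}, for all $N\ge1$ and $M\ge2$,
\[
\sup_{\psi\in\mathcal M^W}|J^M(\psi)-\bar J(\psi)|\le C\,\fe(\lceil\log M\rceil).
\]
\end{theorem}

The proof combines the synchronous coupling \cite{Szn} with the following estimate, proved in Section \ref{ss:quant}. Let $\bar X^{(m)}$ be the independent copies of the Euler scheme driven by $(\xi^{(m)},W^{(m)})$ and $\psi$. Let $\bar\mu_n^M$ be the empirical measure of the paths $\upl\bar X^{(m)}_{\cdot\wedge t_n}$.

\begin{lemma}\label{lem:quant}
For every $\psi\in\mathcal M^W$, $\max_{n\le N}\E\,\cW(\bar\mu_n^M,\bar\mu_n)^2\le C\,\fe(\lceil\log M\rceil)^2$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:part}]
Put $\vep=\fe(\lceil\log M\rceil)$ and $y_n=\max_{l\le n}\E|X_l^{(m)}-\bar X_l^{(m)}|^2$, which does not depend on $m$. Pairing $X^{(m)}$ with $\bar X^{(m)}$ and using Lemma \ref{lem:quant}, we get $\E\,\cW(\mu_n^M,\bar\mu_n)^2\le C(y_n+\vep^2)$. The paired processes use the same actions, so \eqref{eq:iso} gives $y_n\le Ch\sum_{l<n}(y_l+\vep^2)$. Hence $y_N\le C\vep^2$. Assumption \ref{as:cost} and the moment bounds complete the proof.
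\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{as:coef} and \ref{as:cost} hold. There is a constant $C$, depending only on $T,L,\beta,q$, such that for all $N\ge1$ and $M\ge2$,
\[
|V_0^M-V|\le C\big(h^\beta+\fe(N)\big)\log(eN)+C\,\fe(\lceil\log M\rceil).
\]
If Assumption \ref{as:ent} also holds, then in addition
\[
|V_0^M-V|\le Ch^{\beta/(1+k\beta)}+C\,\fe(\lceil\log M\rceil).
\]
In each case, if $J^M(\psi)\le V_0^M+\vep$, then $J(\alpha^\psi)-V$ is at most $\vep$ plus the right-hand side.
\end{theorem}

\begin{proof}
Both bounds follow from Corollary \ref{cor:fb} and Theorem \ref{thm:part}. For the last claim, Theorems \ref{thm:time}(ii) and \ref{thm:part} give $J(\alpha^\psi)\le J^M(\psi)+Ch^\beta+C\fe(\lceil\log M\rceil)$.
\end{proof}

\begin{remark}
In the setting of \cite{BCLR} we have $k=0$ and $\beta=1/4$. Without any convexity assumption, we obtain
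\begin{equation}\label{eq:new}
|V_0^M-V|\le C\Big(h^{1/4}+\min\big\{1,\sqrt{d/\log M}\big\}\Big).
\end{equation}
This implies \eqref{eq:old}. Indeed, if $\log M\le(N+1)d$, the last term of \eqref{eq:old} is at least $1/e$, and otherwise $\sqrt{d/\log M}\le N^{-1/2}$. To guarantee an error $\vep$, the bound \eqref{eq:old} requires $\log M$ of order $d\vep^{-4}\log(1/\vep)$, while \eqref{eq:new} requires order $d\vep^{-2}$.
\end{remark}

\section{Lower Bounds}\label{sec:low}
\begin{theorem}\label{thm:low}
Let $T=1$, $\beta\in(0,1/2]$, $q>2$, $N\ge1$ and $M\ge2$.
\begin{enumerate}
\item[(i)] For any $H$, $(\lambda_i)$ and $(\rho_i)$ as in Section \ref{sec:setup}, there is a problem satisfying Assumptions \ref{as:coef} and \ref{as:cost} with $L=2$ such that
\[
V_0^M-V\ge c\big(h^\beta+\fe(N)+\fe(\lceil\log M\rceil)\big),
\]
where $c>0$ depends only on $\lambda_1$.
\item[(ii)] Let $k\ge0$, $\dim H\ge16N$, $\lambda_i=0$ and $\rho_i=1$. There is a problem satisfying Assumptions \ref{as:coef}, \ref{as:cost} and \ref{as:ent} with $L=2^{k+3}$ such that $V_0^M-V\ge c\,h^{\beta/(1+k\beta)}$, where $c>0$ is universal.
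\end{enumerate}
\end{theorem}

The examples for the first and third terms in (i) have a single action. With the data of Remark \ref{rem:ex}(i) and $\beta=1/4$, they satisfy all the hypotheses of \cite{BCLR}. Hence \eqref{eq:new} has the exact worst-case order in that class.

\begin{lemma}\label{lem:gauss}
Let $G\in\R^r$ have independent centred Gaussian coordinates with variances at least $v/r$. Let $\mathcal S$ be either the set $\mathcal S_r$ of vectors with at most $r/4$ nonzero coordinates, or a set of at most $e^r$ points. Then $\E\operatorname{dist}(G,\mathcal S)\ge c\sqrt v$ for a universal $c>0$.
\end{lemma}

\begin{proof}
Each coordinate exceeds $0.6\sqrt{v/r}$ in absolute value with probability more than $1/2$. So with probability at least $1/2$, at least $r/2$ coordinates do, and then $\operatorname{dist}(G,\mathcal S_r)\ge0.3\sqrt v$.

In the second case, the density of $G$ is at most $(2\pi v/r)^{-r/2}$, and the unit ball has volume at most $(2\pi e/r)^{r/2}$. A ball of radius $e^{-5/2}\sqrt v$ thus has probability at most $e^{-2r}$. A union of $e^r$ such balls has probability at most $1/e$.
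\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
In all the examples $\xi=0$, and unspecified data are zero. For (i) it suffices to treat the three terms separately.

\paragraph{Step 1. The term $h^\beta$.}
Take $f(t)=-\operatorname{dist}(t,\pi)^\beta$. Then $V_0^M=0$ and $V\le-h^\beta/3$.

\paragraph{Step 2. An orthonormal family of paths.}
Fix $K\ge1$ and put $\vartheta=\fe(K)^2/(2+2\lambda_1)$. Let $D$ be the largest $i\le K\wedge\dim H$ with $\rho_i^{-2}\ge\vartheta(1+\lambda_i)$. It exists by \eqref{eq:doub}. For $i\le D$ set $n_i=8\lceil\rho_i^{-2}/\vartheta\rceil$, and let $r=\sum_{i\le D}n_i$. Then
\[
\lambda_i\le n_i\le16\rho_i^{-2}/\vartheta,\qquad r\ge8K.
\]
The last inequality is clear if $D=K$. Otherwise $\ft_D<\vartheta$, and it follows from $\fs_D/K\ge\fe(K)^2-\vartheta\ge\vartheta$.

For each $i\le D$, divide $[0,1]$ into $n_i$ equal windows. On each window $I$, take $\chi_{i,I}$ in the span of the first two Dirichlet sine functions of $I$, extended by zero, and put $\upsilon_{i,I}=\lambda_i\chi_{i,I}-\chi_{i,I}'$. The map $\chi\mapsto\upsilon$ is injective on this two-dimensional space. We can therefore arrange that $\|\upsilon_{i,I}\|_{L^2}=1$ and that $\upsilon_{i,I}$ is orthogonal to $\upl(e^{-\lambda_i\cdot})$. Then
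\[
\|\chi_{i,I}\|_{L^2}\ge(\lambda_i+2\pi n_i)^{-1}\ge(8n_i)^{-1}.
\]
The paths $\upsilon_{i,I}e_i$ are orthonormal in $L^2(0,1;H)$. Hence $Px=(\int\upsilon_{i,I}\,x^i\,\dd t)_{i,I}\in\R^r$ is $1$-Lipschitz for the $L^2$ norm. If $\dd x^i=-\lambda_ix^i\,\dd t+\dd z^i$, integration by parts gives $(Px)_{i,I}=\int\chi_{i,I}\,\dd z^i$.

\paragraph{Step 3. The particle term.}
Take $K=\lceil\log M\rceil$ and $d^W=D$, and let coordinate $i\le D$ be driven by $\rho_i^{-1}\sqrt{n_i/r}\,W^i$. Then $|\sigma|_\rho=1$. The vector $PX$ has independent Gaussian coordinates with variances at least $\rho_i^{-2}/(64rn_i)\ge2^{-10}\vartheta/r$. Let $g(\mu)$ be the $2$-Wasserstein distance, for the $L^2$ norm, from $\mu$ to $\cL(X)$. Then $V=0$. By Lemma \ref{lem:gauss}, $g(\mu)\ge c\sqrt\vartheta$ for every $\mu$ supported on at most $M\le e^r$ paths. Thus $V_0^M\ge c\sqrt\vartheta$.

\paragraph{Step 4. The term $\fe(N)$.}
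Take $K=N$. If $\vartheta<16/N$, then $\fe(N)^2\le32(1+\lambda_1)h^{2\beta}$, and Step 1 suffices. Otherwise $n_i\le N$ for all $i$. Let $A=\{1,\dots,D\}$, $d^W=1$, $\sigma(a)=e_a/\rho_a$ and $g(x)=-\operatorname{dist}(Px,\mathcal S_r)$.

An Euler step with action $i$ overlaps at most two windows of coordinate $i$. If no such step overlaps a window, then on that window $\upl\bar X^i$ is a multiple of $\upl(e^{-\lambda_i\cdot})$. Therefore $P\,\upl\bar X$ has at most $2N\le r/4$ nonzero coordinates. The particles do not interact, so $V_0^M=0$.

In continuous time, use a deterministic periodic control that spends the fraction $n_i/r$ of each period on the action $i$. The coordinates $(PX)_{i,I}=\rho_i^{-1}\int\chi_{i,I}\one_{\{\alpha=i\}}\,\dd W$ are independent. As the period tends to zero, their variances converge to those in Step 3. Lemma \ref{lem:gauss} gives $V\le-c\sqrt\vartheta$, which proves (i).

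\paragraph{Step 5. Proof of (ii).}
Let $\eta=h^{\beta/(1+k\beta)}$, $l=\lceil\eta^{-1/\beta}\rceil$, $m=4\lceil\eta^{-k}\rceil$ and $r=lm\in[4N,16N]$. Label $e_1,\dots,e_r$ as $e_{j,a}$, with $0\le j<l$ and $a\in A=\{1,\dots,m\}$. Take $d^W=1$ and
\[
\sigma(t,a)=\eta\,|\sin(\pi lt)|\,e_{j,a}\quad\text{for }t\in[j/l,(j+1)/l],\qquad g(x)=-\operatorname{dist}(\Pi_rx_1,\mathcal S_r).
\]
The $\beta$-H\"older constant of $\sigma$ is at most $\pi\eta l^\beta\le2\pi$. At a scale $\eta'\ge2\eta$, Assumption \ref{as:ent} needs only one class. At smaller scales, $m\le2^{k+3}(\eta')^{-k}$ classes suffice.

The final Euler state has at most $N\le r/4$ nonzero coordinates, so $V_0^M=0$. In continuous time, split each interval $[j/l,(j+1)/l]$ into $m$ pieces with equal integrals of $\sin^2(\pi lt)$, and use a different action on each piece. Then $\Pi_rX_1\sim\mathcal N(0,\frac{\eta^2}{2r}I_r)$, and Lemma \ref{lem:gauss} gives $V\le-c\eta$.
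\end{proof}

\section{Detailed Proofs}\label{sec:proofs}
\subsection{Proof of Proposition \ref{prop:X}}\label{ss:X}
We use the maximal inequality for contraction semigroups on a Hilbert space \cite{HS}: for $p\ge2$,
\[
\E\sup_{t\le T}\Big|\int_0^tS_{t-s}\Sigma_s\,\dd W_s\Big|^p\le C_p\,\E\Big(\int_0^T|\Sigma_s|^2\,\dd s\Big)^{p/2}.
\]
It applies in both $H$ and $H_\rho$. With $p=2$ and the Lipschitz condition, it gives uniqueness, and convergence in $L^2(\Omega;\mathscr C)$ of the Picard iterates $X^{[j]}$ started from $S_\cdot\xi$.

With $p=q$ and the growth condition, the functions $y_j(t)=\E\sup_{s\le t}|X_s^{[j]}|_\rho^q$ satisfy $y_{j+1}(t)\le C+C\int_0^ty_j$. They are therefore uniformly bounded. The map $x\mapsto\sup_s|x_s|_\rho$ is lower semicontinuous on $\mathscr C$, so Fatou's lemma transfers the bound to $X$. Part (i) now follows from the assumptions.

The same inequality and the discrete Gronwall lemma bound $\E\max_n|\bar X_n|_\rho^q$. Indeed, after interpolating the noises by independent Brownian bridges, the scheme is the restriction to $\pi$ of a convolution whose integrands on $[t_n,t_{n+1})$ are $S_{s-t_n}b(\bar z_n,\bar\alpha_n)$ and $S_{s-t_n}\sigma(\bar z_n,\bar\alpha_n)$. For the particles, use in addition $[\mu_n^M]^q\le M^{-1}\sum_m\max_{l\le n}|X_l^{(m)}|^q$.

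Let $\tau\le\tau'\le T$ be stopping times. For $u\in[\tau,\tau']$, the increment $X_u-X_\tau$ is $(S_{u-\tau}-I)X_\tau$ plus the convolution over $[\tau,u]$. Since $|(S_u-I)v|$ is nondecreasing in $u$,
\[
\E\sup_{\tau\le u\le\tau'}|X_u-X_\tau|^2\le2\,\E|(S_{\tau'-\tau}-I)X_\tau|^2+C\,\E[R_T^2(\tau'-\tau)].
\]
The inequality $(1-e^{-\lambda u})^2\le\lambda u$ gives (iii). For deterministic times $s$ and $t=s+\delta$, we instead insert \eqref{eq:X} and use \eqref{eq:S}:
\[
\E|(S_\delta-I)X_s|^2\le C\delta\,\E\sum_i\lambda_i(\xi^i)^2+C\,\E[R_T^2]\int_0^\infty\Big(1\wedge\frac\delta u\Big)^2\dd u\le C\delta .
\]
This bounds $\E\,\omega(s,t)^2$ and shows that $\cW(\mu_s,\mu_t)\le C\sqrt{t-s}$. The pathwise inequality in (ii) then follows from the Lipschitz conditions. \qed

\subsection{Proof of Lemma \ref{lem:emb}}\label{ss:emb}
In this proof $c$ and $C$ are universal. Let $\phi$ be the standard Gaussian density on $\R^r$.

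\paragraph{Step 1. Gaussian densities at complex times.}
Let $|\sfb|\le2\kappa$, and let $\sa$ be a positive semidefinite matrix with $\operatorname{tr}\sa\le\kappa$. Choose coordinates in which $\sa$ is diagonal, with entries $\sa_i$. For complex $u$ with $|u|\le1/(80\kappa)$, define
\[
\phi_u(z)=\prod_i\big(2\pi(1+u\sa_i)\big)^{-1/2}\exp\Big(-\frac{(z_i-u\sfb_i)^2}{2(1+u\sa_i)}\Big).
\]
This is holomorphic in $u$. Its Fourier transform is $\theta\mapsto\exp(\ii u\,\sfb\cdot\theta-\frac12\theta^\top(I+u\sa)\theta)$. Hence
\begin{equation}\label{eq:semi}
\phi_u*\mathcal N(\sfb,\sa)=\phi_{u+1},\qquad\partial_u\phi_u|_{u=0}=\mathcal D_{\sfb,\sa}\phi:=-\sfb\cdot\nabla\phi+\tfrac12\operatorname{tr}(\sa\nabla^2\phi),
\end{equation}
the first identity holding whenever both sides are defined. We have $\phi_u=\phi\,e^{\Phi_u}$, where
\[
\Phi_u(z)=u\,\sfb\cdot z+\sum_i\Big[\frac{u\sa_iz_i^2-2u^2\sa_i\sfb_iz_i-u^2\sfb_i^2}{2(1+u\sa_i)}-\frac12\log(1+u\sa_i)\Big].
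\]
Using $|u|\kappa\le1/2$ and $2|\sfb_iz_i|\le\sfb_i^2/\kappa+\kappa z_i^2$, we find
\begin{equation}\label{eq:Phi}
|\Phi_u|\le5|u|\,\Gamma\le\frac\Gamma{16\kappa},\qquad\Gamma(z):=\kappa+|\sfb\cdot z|+z^\top\sa z.
\end{equation}
Now $\int e^{|\sfb\cdot z|/(4\kappa)}\phi\le2e^{1/8}$ and $\int e^{z^\top\sa z/(4\kappa)}\phi=\prod_i(1-\sa_i/(2\kappa))^{-1/2}\le\sqrt2$. The Cauchy--Schwarz inequality gives $\int e^{\Gamma/(8\kappa)}\phi\le C$. Consequently, for every $\gamma_0>0$,
\begin{equation}\label{eq:L1}
\|\phi_u\|_{L^1}\le C,\qquad\int_{\{\Gamma>\gamma_0\}}|\phi_u|\le Ce^{-\gamma_0/(16\kappa)}.
\end{equation}

\paragraph{Step 2. Replacing the generator by one Euler step.}
We construct a function $\chi_{\sfb,\sa}\ge0$, Borel in $(\sfb,\sa,z)$, such that
\begin{equation}\label{eq:chi}
\|\chi_{\sfb,\sa}\|_{L^1}\le C,\qquad\big\|\chi_{\sfb,\sa}*\mathcal N(\sfb,\sa)-\chi_{\sfb,\sa}-\mathcal D_{\sfb,\sa}\phi\big\|_{L^1}\le Ce^{-c/\kappa}.
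\end{equation}
Take $\kappa_0=1/200$ and $y_0=1/(100\kappa)\ge2$. The rectangle $|\operatorname{Re}u|\le1/2$, $|\operatorname{Im}u|\le y_0$ lies in the disc of Step 1. For fixed $z$, the function $\phi_u(z)\,\pi^2/\sin^2(\pi u)$ has one pole in this rectangle, at $u=0$, with residue $\mathcal D_{\sfb,\sa}\phi(z)$.

Let $\varpi(y)=\frac\pi2\cosh^{-2}(\pi y)$, which is a probability density. On the horizontal sides, $|\sin\pi u|\ge\sinh(\pi y_0)$. The residue theorem and \eqref{eq:L1} therefore give
\[
\Big\|\int_{-y_0}^{y_0}\big(\phi_{1/2+\ii y}-\phi_{-1/2+\ii y}\big)\varpi(y)\,\dd y-\mathcal D_{\sfb,\sa}\phi\Big\|_{L^1}\le Ce^{-2\pi y_0}.
\]
By \eqref{eq:semi}, the function $\tilde\chi=\int_{-y_0}^{y_0}\phi_{-1/2+\ii y}\,\varpi(y)\,\dd y$ satisfies \eqref{eq:chi}. It is real because $\phi_{\bar u}=\overline{\phi_u}$.

It remains to control its sign. We have $\int_{-y_0}^{y_0}\varpi\ge1/2$. By \eqref{eq:Phi}, on $\{\Gamma\le\gamma_0\}$,
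\[
\frac{\tilde\chi}\phi\ge\frac12-\int_\R\big(e^{5\gamma_0(1/2+|y|)}-1\big)\varpi(y)\,\dd y .
\]
Since $\varpi$ decays exponentially, the right side is nonnegative for a small universal $\gamma_0$. By \eqref{eq:L1}, the negative part of $\tilde\chi$ then has integral at most $Ce^{-c/\kappa}$. So $\chi_{\sfb,\sa}=\tilde\chi^+$ satisfies \eqref{eq:chi}.

\paragraph{Step 3. A balance equation.}
Let $E$ be the state space of the chain and $P$ its transition kernel from $E\times A$ to $E$. Put $\nu_0=\cL(\Lambda,G)$ and $\nu_1=\cL(\Lambda,G+\Delta Z)$. Let $Z_t$ be the integral defining $\Delta Z$, taken over $[s,t]$. Set $\sfb_t=hB(\Lambda,\alpha_t)$ and $\sa_t=h\Sigma\Sigma^*(\Lambda,\alpha_t)$. For each $y$, It\^o's formula gives
\[
\E[\phi(y-\Delta Z)\mid\Lambda]-\phi(y)=\E\Big[\frac1h\int_s^{s+h}(\mathcal D_{\sfb_t,\sa_t}\phi)(y-Z_t)\,\dd t\;\Big|\;\Lambda\Big].
\]
Define a finite nonnegative measure on $E\times A$ by
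\[
\sm(\dd x,\dd y,\dd a)=\E\,\frac1h\int_s^{s+h}\delta_\Lambda(\dd x)\,\chi_{\sfb_t,\sa_t}(y-Z_t)\,\dd y\;\delta_{\alpha_t}(\dd a)\,\dd t,
\]
and let $\sm_E$ be its marginal on $E$. The measure $\sm P$ is obtained from $\sm_E$ by replacing $\chi_{\sfb_t,\sa_t}$ with $\chi_{\sfb_t,\sa_t}*\mathcal N(\sfb_t,\sa_t)$. By \eqref{eq:chi}, the signed measure
\[
\mathsf r=\nu_0+\sm P-\sm_E-\nu_1
\]
has total variation at most $Ce^{-c/\kappa}$.

\paragraph{Step 4. The rule.}
Let $\gamma=\sm_E+\nu_1+\mathsf r^+=\nu_0+\sm P+\mathsf r^-$. At each state, continue with probability $\dd\sm_E/\dd\gamma$ and stop otherwise. When continuing, draw the action from the disintegration of $\sm$ at that state. Let $Q$ be the resulting sub-Markov kernel, so that $\gamma Q=\sm P$.

We claim that $\sum_{l\le n}\nu_0Q^l\le\gamma$ for all $n$. This holds for $n=0$. If it holds for $n$, then
\[
\sum_{l\le n+1}\nu_0Q^l\le\nu_0+\gamma Q=\nu_0+\sm P\le\gamma .
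\]
Since $\gamma$ is finite, the chain stops almost surely. The law $\nu$ of its final state satisfies
\[
\nu=\Big(1-\frac{\dd\sm_E}{\dd\gamma}\Big)\sum_{l\ge0}\nu_0Q^l\le\gamma-\sm_E=\nu_1+\mathsf r^+.
\]
Both $\nu$ and $\nu_1$ are probability measures. Their total variation distance is therefore $(\nu-\nu_1)^+(E)\le\mathsf r^+(E)\le Ce^{-c/\kappa}$. \qed

\subsection{Proof of Lemma \ref{lem:quant}}\label{ss:quant}
Fix the final index $n_*\le N$. Put $K=\lceil(\log M)/20\rceil$, and let $D\le K$ attain the minimum in $\fe(K)$. Write $\bar b_l,\bar\sigma_l$ for the coefficients in \eqref{eq:euler}. We encode the path with $O(K)$ bits and one scale parameter.

\paragraph{Step 1. The code.}
For $i\le D$ let $n_i=\lceil K\rho_i^{-2}/\fs_D\rceil$. The \emph{checkpoints} of coordinate $i$ are $n_*$ and the multiples of $\lceil N/n_i\rceil$ in $[0,n_*]$. There are at most $\sum_{i\le D}(n_i+2)\le4K$ checkpoints in all. For a checkpoint $n>0$ with predecessor $n'$, define
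\[
u_{i,n}=\rho_i\big(\bar X_n^i-e^{-\lambda_i(t_n-t_{n'})}\bar X^i_{n'}\big),\qquad\text{and put }u_{i,0}=\rho_i\xi^i.
\]
The vector $u$ has the form $O\xi+\sum_lO_l(h\bar b_l+\bar\sigma_l\Delta W_l)$, where $O$ and $O_l$ are deterministic contractions from $H_\rho$ to a Euclidean space. The Burkholder--Davis--Gundy inequality gives $\E|u|^q\le C$.

Let $\Xi$ be the smallest power of two with $\Xi\ge1\vee|u|$, and put $\varsigma=\Xi/\sqrt K$. Set $\hat X^i=0$ for $i>D$. For $i\le D$, set $\hat X_{-1}^i=0$ and
\[
\hat X_n^i=e^{-\lambda_ih}\hat X_{n-1}^i+\varsigma\,z_{i,n}/\rho_i .
\]
Here $z_{i,n}=0$ away from the checkpoints. At a checkpoint, $z_{i,n}$ is an integer chosen so that $\rho_i|\hat X_n^i-\bar X_n^i|\le\varsigma/2$. Then $|z_{i,n}|\le1+|u_{i,n}|/\varsigma$, and so
\[
\sum|z_{i,n}|\le4K+\sqrt{4K}\,|u|/\varsigma\le6K.
\]
Thus $z$ takes at most $2^{4K}\binom{10K}{4K}\le2^{14K}$ values. The sequence $\hat X$ is a function of $(\Xi,z)$, and $\max_n|\hat X_n|\le6\Xi\sqrt K$.

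\paragraph{Step 2. The coding error.}
The error $\bar X_n-\hat X_n$ has three parts. The coordinates $i>D$ contribute at most $C\ft_D$ in mean square, by \eqref{eq:tail} and the assumption on $\xi$. Rounding contributes at most $\E\varsigma^2\,\fs_D\le C\fs_D/K$.

The third part is, in coordinate $i$, the convolution of the increments received since the last checkpoint. It vanishes at $n_*$. Each step $l$ enters it for at most $N/n_i$ values of $n$. Since $1/n_i\le\rho_i^2\fs_D/K$, its mean square, multiplied by $h$ and summed over $n$, is at most
\[
C\sum_{i\le D}\frac1{n_i}\,h\sum_{l<N}\E\big[|\bar b_l^i|^2+|\bar\sigma_l^*e_i|^2\big]\le C\,\frac{\fs_D}K.
\]
For any sequence $y$ we have $\|\upl y_{\cdot\wedge t_{n_*}}\|^2\le\frac hT\sum_{n\le n_*}|y_n|^2+2|y_{n_*}|^2$. Therefore
\begin{equation}\label{eq:code}
\E\big\|\upl\bar X_{\cdot\wedge t_{n_*}}-\upl\hat X_{\cdot\wedge t_{n_*}}\big\|^2\le C\,\fe(K)^2.
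\end{equation}

\paragraph{Step 3. The empirical measure of the codes.}
Let $\hat\mu$ be the law of $\upl\hat X_{\cdot\wedge t_{n_*}}$, and let $\hat\mu^M$ be the empirical measure of the $M$ coded paths. Leaving their common mass in place gives
\[
\cW(\hat\mu^M,\hat\mu)^2\le2\int\|x\|^2\,|\hat\mu^M-\hat\mu|(\dd x).
\]
Let $p_l=\mathbb P(\Xi=2^l)\le C2^{-lq}$. The expected absolute errors in the frequencies of the codes with $\Xi=2^l$ sum to at most
\[
\min\Big\{2p_l,\ \sqrt{2^{14K}p_l/M}\Big\}\le2\,p_l^{1-\gamma}\,(2^{14K}/M)^\gamma,\qquad0<\gamma\le\tfrac12 .
\]
Choose $\gamma$, depending only on $q$, with $q(1-\gamma)>2$. Since $2^{14K}\le C\sqrt M$,
\[
\E\,\cW(\hat\mu^M,\hat\mu)^2\le CKM^{-\gamma/2}\sum_{l\ge0}4^l\,2^{-lq(1-\gamma)}\le\frac CK\le C\,\fe(K)^2.
\]
Combining this with \eqref{eq:code} and the triangle inequality gives $\E\,\cW(\bar\mu_{n_*}^M,\bar\mu_{n_*})^2\le C\fe(K)^2$. Finally, \eqref{eq:doub} allows us to replace $K$ by $\lceil\log M\rceil\le20K$. \qed

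\end{document}
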